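\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mm}{\mu_{\min}}

\begin{document}

\title{Online Estimation of Hawkes Processes:\\ A Short Proof and a Correction of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the logarithmic regret of NPOLE-MHP, the algorithm of Yang, Etesami, He and Kiyavash for estimating multivariate Hawkes processes. The proof sums a single inequality in which the regularizer telescopes, and so needs no bound on the iterates that is uniform in time. The original statement requires a correction: we give an instance on which it fails for every choice of the step size offset. For arbitrary parameters, we prove the bound with a smaller leading constant and an additive term independent of time, which yields the original inequality at all large times. When the regularization coefficients are equal and the offset is suitably chosen, we obtain the original inequality at all times, with its exact constant.
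\end{abstract}

\section{Introduction}

A multivariate Hawkes process (MHP) describes $p$ streams of events that excite one another \citep{hawkes}. If $\tau_{j,n}$ is the time of the $n$-th event in stream $j$, then stream $i$ has intensity
\[
\lambda_i(t)=\mu_i+\sum_{j=1}^p\sum_{\tau_{j,n}<t}f_{i,j}(t-\tau_{j,n}).
\]
\citet{yang17,yang18} estimate the base intensity $\mu_i$ and the triggering functions $f_{i,j}$ by projected online gradient descent in a reproducing kernel Hilbert space (RKHS). Their main theorem \citep[Section 5.1]{yang18} asserts that, with step sizes $\eta_k=1/(\zeta k+b)$ for some $b>0$, the regret after $M(t)$ updates satisfies
\begin{equation}\label{eq:orig}
R_t\le C_1(1+\log M(t)),\qquad C_1=2(1+p\kappa_z^2)\,\zeta^{-1}\,|\delta-\mm^{-1}|^2 .
\end{equation}
Here $\zeta$ is the smallest regularization coefficient, $\delta$ is the mesh of the time grid, $\mm$ bounds the base intensity from below, and $\kappa_z$ bounds the number of events of one stream in a window of length $z$.

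\subsection{Motivations}

The original proof treats the base intensity and the triggering functions separately. For each, it confines the iterates to a ball by induction, deduces a bound on the regularized gradient, and then runs the standard analysis for strongly convex losses. We ask whether the separation and the inductions can be removed.

There is also a question of validity. That proof drops an initial term proportional to $b$, and its inductions require each regularization coefficient to be at most $1/\eta_k$. Both points affect the truth of \eqref{eq:orig}.

\subsection{Related Works}

We know of no analysis of NPOLE-MHP other than that of its authors. The relevant general techniques fall into three groups.

\medskip\noindent{\bf Bounded iterates.}
\citet{hak} proved logarithmic regret for strongly convex losses with bounded gradients. A quadratic regularizer has an unbounded gradient, and the usual remedy is an induction on the norm of the iterates \citep{kivinen,lsb}. This doubles the gradient bound and costs a factor of four. \citet{yang18} take this route. Merging their two halves would shorten it, but would keep the induction and its cost.

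\medskip\noindent{\bf Composite objectives.}
For proximal methods, \citet{comid} showed that the regularizer telescopes, so that only the gradient of the data term needs a bound. It is also known that a gradient step on an $\ell_2$-regularized loss is a proximal step with a different step size; see \citet[Appendix C]{schaipp}. These works are the closest to our argument, and the idea behind our one-step inequality belongs to them. We derive that inequality from scratch, allowing constraints and unequal coefficients.

\medskip\noindent{\bf Non-Lipschitz objectives.}
For a fixed objective, \citet{grimmer} replaces bounded gradients by a growth condition. \citet{gl} observe that large early steps can make the iterates diverge for a while, and absorb those steps into a constant. We treat the early steps in the same spirit.

\subsection{Challenges and Our Contributions}

Two obstacles stand in the way of a short proof of \eqref{eq:orig}. (i) The feasible set is unbounded, and so is the regularized gradient. (ii) The constant $C_1$ comes from bounding the derivative of the likelihood term by $\mm^{-1}-\delta$ in absolute value. On a short interval that ends in an event, this derivative can approach $-\mm^{-1}$. With the valid bound $\mm^{-1}$, the original argument gives a constant larger than $C_1$.

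Placing the regularizer inside the potential function removes both obstacles. The inductions become unnecessary, and the factor of four saved pays for the repair of (ii). We obtain logarithmic regret for every offset $b$, all coefficients and every initialization, with a leading constant below $C_1$ (Theorem~\ref{thm:main}(a)). We obtain \eqref{eq:orig} verbatim in Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:main}. We do not prove \eqref{eq:orig} for all parameters and all times at once, because that statement is false (Proposition~\ref{prop:false}).

\subsection{Organization of This Paper}

Section~\ref{sec:prelim} lists the standard facts that we use. Sections~\ref{sec:form} and~\ref{sec:alg} recall the problem and the algorithm, and Section~\ref{sec:theory} states the results. They are proved in Appendices~\ref{app:main} and~\ref{app:false}.

\subsection{Notations}

We fix the stream $i$ and write $M=M(t)$. The smallest and largest of the positive regularization coefficients $\omega_i,\zeta_{i,j}$ are $\zeta$ and $\bar\zeta$. We abbreviate
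\[
P=p\kappa_z^2,\qquad L=|\delta-\mm^{-1}|,\qquad s_k=\zeta k+b\quad(k\ge0),
\]
so that $\eta_k=1/s_k$ and $C_1=2(1+P)L^2/\zeta$.

\section{Preliminaries}\label{sec:prelim}

An RKHS $\calH$ with kernel $K$ satisfies $f(x)=\la f,K(x,\cdot)\ra_\calH$ and $\|K(x,\cdot)\|_\calH^2=K(x,x)$. In particular, the set $\calH_+$ of its functions that are nonnegative on $[0,\infty)$ is closed and convex.

Let $\calC$ be a nonempty closed convex subset of a Hilbert space. The nearest-point projection $\Pi$ onto $\calC$ is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:proj}
\la v-\Pi v,\ u-\Pi v\ra\le0\qquad\text{for all } v \text{ and all } u\in\calC.
\end{equation}
A differentiable strongly convex function $F$ on $\calC$ has a minimizer $u$, and $\la\nabla F(u),u-v\ra\le0$ for all $v\in\calC$. No result from the online learning literature is assumed.

\section{Problem Formulation}\label{sec:form}

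The analysis is deterministic. It concerns one sample path, which starts at time $0$ with no past events.

\begin{assumption}\label{asm:path}
Each stream has at most $\kappa_z$ events in every interval $(s-z,s]$, and $K(x,x)=1$ for all $x$.
\end{assumption}

\begin{assumption}\label{asm:delta}
The mesh satisfies $L>\delta$. Equivalently, $2\delta<\mm^{-1}$, and therefore $\mm^{-1}<2L$.
\end{assumption}

Since events do occur, $\kappa_z\ge1$ and $P\ge1$. Both assumptions are made by \citet{yang18}, the second in their Appendix~C. We do not need their stationarity and tail conditions.

The update times $0=t_0<t_1<\dots<t_M=t$ are the multiples of $\delta$ together with the event times. Put $\Delta_k=t_k-t_{k-1}\le\delta$. Let $x_k=1$ if stream $i$ has an event at $t_k$, and $x_k=0$ otherwise. We gather the unknowns into one vector $w=(\mu,f_1,\dots,f_p)$ of the Hilbert space $\mathbb R\times\calH^p$, with feasible set $\calC=[\mm,\infty)\times\calH_+^p$. The intensity at $t_k$, truncated to lags below $z$, is $\la w,\phi_k\ra$, where
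\[
\phi_k=(1,\phi_{k,1},\dots,\phi_{k,p}),\qquad
\phi_{k,j}=\sum_{t_k-z<\tau_{j,n}<t_k}K(t_k-\tau_{j,n},\cdot).
\]
It is at least $\mm$ on $\calC$. With $Aw=(\omega_i\mu,\zeta_{i,1}f_1,\dots,\zeta_{i,p}f_p)$, the $k$-th loss is $l_k=h_k+\Omega$, where
\[
h_k(w)=\Delta_k\la w,\phi_k\ra-x_k\log\la w,\phi_k\ra,\qquad
\Omega(w)=\tfrac12\la Aw,w\ra .
\]
The likelihood term $h_k$ is convex on $\calC$, and $\zeta\|v\|^2\le2\Omega(v)\le\bar\zeta\|v\|^2$ for every $v$.

\section{Online Estimation for Multivariate Hawkes Processes}\label{sec:alg}

From an initial point $w_1\in\calC$, NPOLE-MHP computes $w_k=(\hat\mu_k,\hat f_{k,1},\dots,\hat f_{k,p})$ by
\begin{equation}\label{eq:update}
w_{k+1}=\Pi\big[w_k-\eta_k(g_k+Aw_k)\big],\qquad
g_k=\nabla h_k(w_k)=\rho_k\phi_k,\qquad
\rho_k=\Delta_k-\frac{x_k}{\la w_k,\phi_k\ra}.
\end{equation}
The $k$-th interval is processed with step size $\eta_k$, as in the original proof. The projection $\Pi$ onto $\calC$ replaces $\mu$ by $\max\{\mu,\mm\}$ and projects each function onto $\calH_+$.\footnote{\citet{yang18} also write the projection as a problem over a finite span of kernel functions, and treat the two problems as the same. Their proof uses that projecting does not increase the distance to any nonnegative function, which is a property of the projection onto $\calH_+$. We take the latter as the definition, and claim nothing for a finite-span version that differs from it.}

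\section{Theoretical Properties}\label{sec:theory}

\subsection{Regret Bounds}

The regret against $u\in\calC$ is $R_t(u)=\sum_{k=1}^{M}\big(l_k(w_k)-l_k(u)\big)$. Set
\[
w^\circ=(\mm,0,\dots,0),\qquad C_*=\frac{P}{2\zeta\mm^2}.
\]
Assumption~\ref{asm:delta} gives $C_*<C_1$. For small enough $\delta$ we even have $C_*<C_1/4$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:path} and~\ref{asm:delta} hold.
\begin{enumerate}
\item[(a)] For every $b>0$ and $w_1\in\calC$, there is a constant $C_0$, independent of $t$, of $u\in\calC$ and of the path, such that
\[
R_t(u)\le C_0+C_*(1+\log M).
\]
In particular, \eqref{eq:orig} holds whenever $1+\log M\ge C_0/(C_1-C_*)$. If $b\ge\bar\zeta$, one can take
\[
C_0=\Omega(w_1)+\tfrac b2\big(\zeta^{-1/2}+\|w_1-w^\circ\|\big)^2 .
\]
\item[(b)] Suppose that $\bar\zeta=\zeta$ and $b=\zeta/3$, and that
\begin{equation}\label{eq:init}
\omega_i\hat\mu_1\le L,\qquad \zeta_{i,j}\|\hat f_{1,j}\|_\calH\le\kappa_zL\quad(1\le j\le p).
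\end{equation}
Then \eqref{eq:orig} holds for every $M\ge1$ and every $u\in\calC$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:init} is the initialization assumption of \citet[Appendix C]{yang18}. For unequal coefficients, taking $w_1=w^\circ$ in part (a) and requiring $C_0\le C_1-C_*$ gives the following.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{asm:path} and~\ref{asm:delta} hold, let $w_1=w^\circ$, and suppose that
\[
\bar\zeta\le b\le 4(1+P)L^2-P\mm^{-2}-\zeta\omega_i\mm^2 .
\]
Then \eqref{eq:orig} holds for every $M\ge1$ and every $u\in\calC$.
\end{corollary}

For example, if $\mm=\delta=0.05$ and all coefficients are at most $1$, then every $b\in[1,1500]$ is allowed.

\subsection{Necessity of the Correction}

The offset $b$ in \eqref{eq:orig} may be read as arbitrary or as suitably chosen. The unrestricted statement fails under either reading.

\begin{proposition}\label{prop:false}
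There are instances satisfying Assumptions~\ref{asm:path} and~\ref{asm:delta} and condition \eqref{eq:init} in which
(a) the coefficients are equal and \eqref{eq:orig} fails for every $b\ge10^4$, or
(b) the coefficients are unequal and \eqref{eq:orig} fails for every $b>0$.
\end{proposition}

The instances come from a Poisson process, so stationarity and tail conditions do not exclude them. Thus Theorem~\ref{thm:main}(a) needs an additive term, and Theorem~\ref{thm:main}(b) needs some restriction on both the offset and the coefficients.

\section{Conclusion and Discussions}

The logarithmic regret of NPOLE-MHP follows from a bound on the likelihood gradient and one use of \eqref{eq:proj} per update. The argument improves the leading constant and exposes the start-up cost missing from the original statement. We have not determined the exact set of parameters for which that cost can be absorbed into $C_1$.

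\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Step 1 bounds the likelihood gradient, and Step 2 proves the telescoping inequality. Steps 3 and 4 evaluate its terms in the two parts of the theorem, and are independent of each other.

\medskip\noindent{\bf Step 1: The likelihood gradient.}
We claim that
\begin{equation}\label{eq:grad}
\|g_k\|\le G:=\sqrt P/\mm .
\end{equation}
If stream $j$ has $n_j$ events in $(t_k-z,t_k)$, then $\|\phi_k\|^2\le1+\sum_jn_j^2$. When $x_k=0$, this gives $\|g_k\|^2\le\delta^2(1+P)\le2\delta^2P\le G^2$. When $x_k=1$, the event at $t_k$ forces $n_i+1\le\kappa_z$. Hence $1+n_i^2\le\kappa_z^2$ and $\|\phi_k\|^2\le P$, while $-\mm^{-1}\le\rho_k\le\delta<\mm^{-1}$.

\medskip\noindent{\bf Step 2: The telescoping inequality.}
Fix $u\in\calC$ and define
\[
d_k=w_k-w_{k+1},\qquad
\Phi_k=\Omega(w_k)+\frac{s_{k-1}}2\|w_k-u\|^2,\qquad
e_k=\la g_k,d_k\ra-\frac{s_k-\bar\zeta}2\|d_k\|^2 .
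\]
Applying \eqref{eq:proj} to the update \eqref{eq:update} gives
\[
\la g_k+Aw_k,\,w_{k+1}-u\ra\le s_k\la d_k,\,w_{k+1}-u\ra
=\frac{s_k}2\Big(\|w_k-u\|^2-\|w_{k+1}-u\|^2-\|d_k\|^2\Big).
\]
Since $\la Aw,v\ra=\Omega(w)+\Omega(v)-\Omega(w-v)$, we also have
\begin{align*}
\la Aw_k,\,w_{k+1}-u\ra&=\Omega(w_{k+1})-\Omega(u)+\Omega(w_k-u)-\Omega(d_k)\\
&\ge\Omega(w_{k+1})-\Omega(u)+\frac\zeta2\|w_k-u\|^2-\frac{\bar\zeta}2\|d_k\|^2 .
\end{align*}
Subtract the second inequality from the first, and use $s_k-\zeta=s_{k-1}$. Adding $\la g_k,d_k\ra+\Omega(w_k)-\Omega(u)$ to both sides then yields
\[
\la g_k,w_k-u\ra+\Omega(w_k)-\Omega(u)\le\Phi_k-\Phi_{k+1}+e_k .
\]
By convexity of $h_k$, the left side is at least $l_k(w_k)-l_k(u)$. Summing over $k$, and maximizing $e_k$ over $d_k$ with the help of \eqref{eq:grad}, we obtain
\begin{equation}\label{eq:master}
R_t(u)\le\Phi_1-\Phi_{M+1}+\sum_{k=1}^Me_k,
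\qquad\text{where}\quad e_k\le\frac{G^2}{2(s_k-\bar\zeta)}\quad\text{if } s_k>\bar\zeta .
\end{equation}

\medskip\noindent{\bf Step 3: Proof of part (a).}
Let $n\ge1$ be the least integer with $s_{n-1}\ge\bar\zeta$. For $k\ge n$, \eqref{eq:master} gives $e_k\le C_*/(k-n+1)$, so these terms contribute at most $C_*(1+\log M)$.

If $b\ge\bar\zeta$, then $n=1$ and no other terms occur; put $B=0$. Otherwise, use $\|d_k\|\le\eta_k(G+\bar\zeta\|w_k\|)$ and $\|w_{k+1}\|\le\|w_k\|+\|d_k\|$ for the finitely many $k<n$. They bound $\sum_{k<n}|e_k|$ by a number $B$ that depends only on $G,\zeta,\bar\zeta,b$ and $\|w_1\|$. In both cases $\Phi_{M+1}\ge0$, so
\begin{equation}\label{eq:fixedu}
R_t(u)\le B+\Omega(w_1)+\frac b2\|w_1-u\|^2+C_*(1+\log M).
\end{equation}

It remains to remove the dependence on $u$. The regret is largest when $u$ minimizes $\sum_kl_k$ over $\calC$, and for this $u$ we have $\sum_k\la\nabla h_k(u)+Au,\,u-w^\circ\ra\le0$. Writing $\lambda=\la u,\phi_k\ra\ge\mm$, we find
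\[
\la\nabla h_k(u),u-w^\circ\ra=\Big(\Delta_k-\frac{x_k}\lambda\Big)(\lambda-\mm)\ge-1,
\qquad
\la Au,u-w^\circ\ra\ge\zeta\|u-w^\circ\|^2,
\]
the latter because $\la Aw^\circ,u-w^\circ\ra\ge0$. Hence $\|u-w^\circ\|\le\zeta^{-1/2}$, and \eqref{eq:fixedu} gives part (a).

\medskip\noindent{\bf Step 4: Proof of part (b).}
Now $A=\zeta I$ and $s_k=\zeta(k+\frac13)$. We bound the terms of \eqref{eq:master} in turn. First,
\[
\tfrac13\|w_1-u\|^2\le\|w_1\|^2+\|w_{M+1}\|^2+\|w_{M+1}-u\|^2
\]
and $s_M\ge\zeta$, so $\Phi_1-\Phi_{M+1}\le\zeta\|w_1\|^2$. By \eqref{eq:init}, this is at most $(a^2+PL^2)/\zeta$, where $a=\zeta\hat\mu_1\in[0,L]$.

Next, no event precedes $t_1$, so $g_1=(\rho_1,0,\dots,0)$ with $\rho_1\in[-2L,L]$. Clipping at $\mm$ can only shorten the step, so $\hat\mu_1-\hat\mu_2=\theta\eta_1(\rho_1+a)$ for some $\theta\in[0,1]$. Since $e_1\le\la g_1,d_1\ra$,
\[
a^2+\zeta e_1\le a^2+\tfrac34\theta\rho_1(\rho_1+a)\le3L^2 .
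\]
For the last inequality, the middle expression is convex in each of $a$ and $\rho_1$, so it suffices to check the four corners of $[0,L]\times[-2L,L]$.

Finally, $G^2\le4PL^2$, and \eqref{eq:master} becomes
\[
\frac{\zeta R_t(u)}{L^2}\le3+P+2P\sum_{k=2}^M\frac1{k-2/3}.
\]
For $M=1$ the right side is $3+P\le2(1+P)$. For $M\ge2$, convexity of $1/s$ bounds the sum by $\int_{5/6}^{M-1/6}ds/s\le\frac12+\log M$, and moreover $3\le2(1+\log M)$. In both cases the right side is at most $2(1+P)(1+\log M)$, which is \eqref{eq:orig}. \qed

\section{Proof of Proposition \ref{prop:false}}\label{app:false}

\noindent{\bf Step 1: The instance.}
Take $p=1$, a Gaussian kernel, and
\[
z=\mm=1,\qquad\kappa_z=2,\qquad\delta=\omega_1=\tfrac14,\qquad w_1=(2,0),\qquad u=(1,0).
\]
Let $\zeta_{1,1}=Z$, where $Z=\frac14$ for part (a) and $Z=10^{12}$ for part (b). The path has two events in $(0,\frac14)$ and no others up to $t=9998/4$. Such paths have positive probability under the unit-rate Poisson process, whose true parameter is $u$. We have $\zeta=\frac14$, $L=\frac34$ and $M=10^4$. The hypotheses hold, and
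\[
C_1(1+\log M)=22.5\,(1+\log10^4)<230 .
\]

Write $\hat f_k=\hat f_{k,1}$ and $r_k=l_k(w_k)-l_k(u)$. The first gradient is $g_1+Aw_1=(\Delta_1,0)$, so $\hat\mu_2\le2$ and $\hat f_2=0$. Hence $r_1,r_2\ge-\log2>-1$. For $k\ge3$ we have $x_k=0$, and so
\[
r_k\ge\tfrac18(\hat\mu_k^2-1)+\tfrac Z2\|\hat f_k\|_\calH^2\ge0 .
\]

\medskip\noindent{\bf Step 2: Large offsets.}
Let $b\ge M$, with either value of $Z$. Since $\rho_k\le\frac14$ and $\eta_k\le1/M$,
\[
1+\hat\mu_{k+1}\ge\Big(1-\frac1{4M}\Big)(1+\hat\mu_k).
\]
Bernoulli's inequality gives $1+\hat\mu_k\ge\frac94$ for $k\le M$. Thus $r_k\ge\frac9{128}$ for $3\le k\le M$, and $R_t(u)\ge9998\cdot\frac9{128}-2>700$. This proves (a), and proves (b) for $b\ge M$.

\medskip\noindent{\bf Step 3: Small offsets.}
Let $0<b<M$ and $Z=10^{12}$. Then $\eta_2>1/(M+1)$ and $\rho_2=\Delta_2-1/\hat\mu_2\le-\frac14$. The function $-\eta_2\rho_2K(t_2-t_1,\cdot)$ is nonnegative, so the projection leaves it unchanged and it equals $\hat f_3$. Therefore
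\[
R_t(u)\ge r_3-2\ge\frac{Z}{32(M+1)^2}-2>310,
\]
which completes the proof of (b). \qed

\end{document}
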